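# LIMITS OF REFORMULATION IN SEMI-INFINITE PROGRAMMING: A SHARP EXAMPLE FOR THE KUHN-TUCKER CONDITIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper exhibits a linear semi-infinite system in $d+1$ variables, with $C^\infty$ coefficients on $[0,1]$, and a $d$-parameter family of linear objectives for it. We determine how large, in Hausdorff dimension, the set of objectives satisfying the Kuhn-Tucker conditions can be made by reformulating the system. Any finite number of auxiliary variables is allowed, and the index sets are cubes. Over linear reformulations with $C^k$ coefficients on $\ell$-dimensional cubes, the supremum of the dimension is $\min\{d,2\ell/k\}$. For the asymptotic Kuhn-Tucker condition, dimension $d$ is reached with $\ell=1$ for every finite $k$. In every $C^\infty$ reformulation, convex or not, the dimension is zero for both conditions.

## 1. INTRODUCTION

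A semi-infinite program has finitely many variables and a family of constraints indexed by an infinite set. Ben-Tal, Kerzner and Zlobec [2] studied optimality in convex programs of this kind without a constraint qualification. The distinctive part of their criterion, condition (C), concerns the constraints which are *not* binding. The Kuhn-Tucker condition and its asymptotic form [2, Theorem 6] use only binding constraints, and in general they are only sufficient.

The purpose of this paper is to find out how far condition (C) can be avoided by rewriting the constraints. If no regularity is asked for, this is trivial: take all normalized valid inequalities as the new index set. We therefore require the new system to be smooth in an index which ranges over a cube, and we allow auxiliary variables. For one fixed system, obtained by Baire category, and $d$ parameters in the objective, the supremum of the Hausdorff dimension of the set of certified objectives is as follows.

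| Reformulations | Kuhn-Tucker | Asymptotic Kuhn-Tucker |
|---|---|---|
| linear, $C^k$ on $[0,1]^\ell$, $1\le k<\infty$ | $\min\{d,2\ell/k\}$ | $d$ |
| $C^\infty$, any $\ell$, possibly nonconvex | $0$ | $0$ |

Regularization of convex programs goes back at least to [4]. Under finite-order assumptions, semi-infinite programs are reduced to finite ones in [8]. Systems for which the Kuhn-Tucker condition is necessary are studied in [9], and recent conditions without Slater's hypothesis are given in [5]. These works do not bound what an arbitrary reformulation can achieve. The closest negative results known to us are Yomdin's obstructions to writing a function as the maximum of a smooth family [14], and the counting bounds for extended formulations of polytopes [10], [1]. We share with them the idea of counting descriptions, here through metric entropy [7]. The difference is that in our problem a $C^\infty$ description always exists and no qualification is assumed, so the obstruction has to be found objective by objective. The bounds are also matched by constructions.

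The example and the $C^\infty$ bound are given in Section 2. Finite smoothness is treated in Section 3. The constructions are presented in Section 4. An application to constraint qualifications for differentiable convex constraints is given in Section 5.

## 2. THE EXAMPLE AND ITS SMOOTH REFORMULATIONS

Fix $d\ge1$. For $0<a<b$ let $\mathcal H(a,b)$ be the set of $h\in C^2(\mathbb R^d)$ with $aI\preceq \nabla^2h\preceq bI$. Give it the topology of $C^2$ convergence on compact sets, which is completely metrizable. A property holds for *generic* $h$ if it holds on a dense $G_\delta$ set. Hausdorff dimension is denoted by $\dim$.

For $h\in\mathcal H=\mathcal H(\frac12,2)$ and $X=(x,\xi)\in\mathbb R^d\times\mathbb R$ put
$$S_y(X)=h(y)-y\cdot x+\xi,\qquad F=\{X: S_y(X)\ge0\text{ for all }y\in\mathbb R^d\}.$$
Consider, for $y\in\mathbb R^d$, the problem
$$(P_y)\qquad \text{Min } f_y^0(X)=\xi-y\cdot x\quad\text{s.t. } X\in F.$$
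Its optimal value is $-h(y)$, and its unique solution is
$$X(y)=(\nabla h(y),\ y\cdot\nabla h(y)-h(y)).$$
By the following elementary lemma, $(P_y)$ is a linear semi-infinite program with $C^\infty$ data.

**Lemma 1.** *Every nonempty closed convex set in $\mathbb R^n$ is the solution set of a linear system $f(X,t)\le0$, $t\in[0,1]$, with $C^\infty$ coefficients, in which $f(\cdot,0)=0$ and no index $t>0$ is ever binding.*

*Proof.* Write the set as $\bigcap_{i\ge1}\{a_i\le0\}$, with affine functions $a_i$ that are negative on it. Let $\chi_i\ge0$ be smooth and positive exactly on $(\frac1{i+1},\frac1{i-1})$, where $\frac10$ is read as $2$. Take $f(X,t)=\sum\varepsilon_i\chi_i(t)a_i(X)$ with $\varepsilon_i>0$ decreasing fast enough. □

In this description the binding constraint carries no information. Optimality is decided by the non-binding ones, through [2, Corollary 3].

**Definition 1.** A *reformulation* of $F$ is a system
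$$f^i(Z,t)\le0\quad\text{for all }t\in[0,1]^\ell,\ i=1,\dots,p,$$
in variables $Z=(X,u)\in\mathbb R^N$, whose solution set projects onto $F$. It is a *linear $(k,\ell)$-reformulation*, for integers $k,\ell\ge1$, if the $f^i$ are affine in $Z$ with $C^k$ coefficients.

For feasible $Z$ let $M(Z)$ be the convex cone generated by the gradients $\nabla_Z f^i(Z,t)$ of the binding constraints. Define
$$E=\{y:-\nabla f_y^0\in M(Z)\text{ for some feasible }Z=(X(y),u)\}.$$
Define $E_{\rm as}\supset E$ in the same way, with the closure of $M(Z)$. These are the objectives for which the Kuhn-Tucker condition and the asymptotic Kuhn-Tucker condition hold, respectively.

Two published estimates will be used. In both, $0<\varepsilon\le1$.

**(E)** [7] For integers $0\le j<k$, a bounded subset of $C^k$ on a $\nu$-dimensional cube contains an $\varepsilon$-net for the $C^j$ norm with at most $\exp(C\varepsilon^{-\nu/(k-j)})$ elements, where $C$ does not depend on $\varepsilon$.

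**(S)** [13] Let $\varphi$ be $C^k$, $k\ge2$, on a closed ball $B\subset\mathbb R^\nu$, with derivatives of order $k$ bounded by $\Lambda\ge1$. Then $\{\varphi(v):v\in B,\ |\nabla\varphi(v)|\le\varepsilon\}$ can be covered by $C(\nu,k,B)(\Lambda/\varepsilon)^{\nu/k}$ intervals of length $\varepsilon$.

Call $h_0\in\mathcal H(a,b)$ *interior* if it is $C^\infty$ and lies in some $\mathcal H(a',b')$ with $a<a'<b'<b$. Such functions are dense, by mollification and averaging with a quadratic. Baire's theorem therefore gives the following principle.

**(B)** Let sets $D(h,g)\subset\mathbb R^d$ depend on $h$ and a parameter $g$, and let $\sigma>0$. Suppose that, for every $\tau>0$, every neighbourhood of an interior function contains a nonempty open set of $h$ for which each $D(h,g)$ has a cover with $\sum(\operatorname{diam})^\sigma<\tau$. Then for generic $h$ we have $\dim D(h,g)\le\sigma$ for all $g$.

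Throughout, $\chi$ is a smooth function equal to $1$ on $[-1,1]^d$ and supported in $[-2,2]^d$.

**THEOREM 1.** *For generic $h\in\mathcal H$, every reformulation of $F$ whose functions $f^i$ are $C^\infty$ in $(Z,t)$ satisfies $\dim E_{\rm as}=0$. The $f^i$ need not be convex.*

*Proof.* The proof has two parts.

(i) *Reduction to critical points.* Substitute $t=(\sin^2\tau_1,\dots,\sin^2\tau_\ell)$, so that the index ranges over $\mathbb R^\ell$. A binding index maximizes $f^i(Z,\cdot)$, and is now a critical point of this function.

Let $y\in E_{\rm as}$. Then $\nabla f^0_y$ lies in the linear span of the binding gradients. Hence
$$\nabla f^0_y+\sum_j\lambda_j\nabla_Z f^{i_j}(Z,\tau^j)=0$$
for at most $N$ binding constraints and some real $\lambda_j$. Put $w=(Z,(\lambda_j),(\tau^j))$ and
$$\Phi(y,w)=y\cdot x-\xi-\sum_j\lambda_jf^{i_j}(Z,\tau^j).$$
At the point in question, $\Phi=h(y)$, $\nabla_y\Phi=x=\nabla h(y)$ and $\nabla_w\Phi=0$. Thus $(y,w)$ is a critical point of $\Phi-h$ with value zero. Only finitely many functions $\Phi$ arise from one reformulation.

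(ii) *A random perturbation.* Fix integers $\nu,R,R'$ and a rational $\sigma>0$. Put $L=2(\nu+d+4)$ and fix an integer $k\ge\max\{2\nu,1+L\nu/\sigma\}$. Let $\mathcal C$ be the class of smooth functions $\Phi$ of $(y,w)\in\mathbb R^\nu$ with $C^k$ norm at most $R'$ on $[-R,R]^\nu$. Let $B$ be the ball of radius $R$ about the origin. Let $D(h,\Phi)$ be the set of $y$ for which $\Phi-h$ has a critical point $(y,w)\in B$ with value zero.

There are countably many choices of $\nu,R,R',\sigma$. It therefore suffices to verify the hypothesis of (B) with exponent $2\sigma$.

Let $h_0$ be interior, $r$ small and $\varepsilon=r^L$. For $v\in r\mathbb Z^d\cap[-R-1,R+1]^d$ let $Q_v=v+[-r/2,r/2]^d$. Put
$$h_\zeta(y)=h_0(y)+r^3\sum_v\zeta_v\,\chi((y-v)/r),$$
with $\zeta_v$ independent and uniform on $[0,1]$. The perturbation has $C^2$ norm $O(r)$. Say that $\Phi$ *hits* $Q_v$ if $|\Phi-h_\zeta|\le2\varepsilon$ and $|\nabla(\Phi-h_\zeta)|\le2\varepsilon$ at some $(y,w)\in B$ with $y\in Q_v$.

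Fix $\Phi\in\mathcal C$ and $M=\lceil r^{-\sigma}\rceil$ cubes whose centres are congruent modulo $3r\mathbb Z^d$. Condition on the variables $\zeta_v$ of all other cubes. Let $\tilde h$ be $h_\zeta$ with the $M$ remaining variables set to zero. Near a selected cube $Q_v$ we have $h_\zeta=\tilde h+r^3\zeta_v$. So the $M$ hitting events are conditionally independent.

The derivatives of order $k$ of $\Phi-\tilde h$ are $O(r^{-k})$. By (S), each event has conditional probability at most
$$Cr^{-3}\,\varepsilon\,(r^{-k}/\varepsilon)^{\nu/k}\le Cr^{-3-\nu+L/2}=Cr^{d+1}.$$
There are at most $(Cr^{-d})^M$ selections. Hence $\Phi$ hits $3^dM$ or more cubes with probability at most $(Cr)^M$.

By (E), $\mathcal C$ contains an $\varepsilon$-net for the $C^1$ norm with at most $\exp(Cr^{-\sigma})$ elements. For small $r$ there is therefore a $\zeta$ for which every element of the net hits fewer than $3^dM$ cubes.

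Let $h$ be within $\varepsilon$ of this $h_\zeta$ in $C^1([-R,R]^d)$, and let $\Phi\in\mathcal C$. Then $D(h,\Phi)$ is covered by the cubes hit by a nearest element of the net. Since $Mr^{2\sigma}\to0$, (B) applies. □

**Remark 1.** The signs of the multipliers were not used. Equations, ordinary inequalities, and semidefinite or copositive constraints with $C^\infty$ entries can all be written as in Definition 1, so Theorem 1 covers them.

## 3. REFORMULATIONS OF FINITE SMOOTHNESS

To obtain the exact exponent we perturb on many scales at once.

**Lemma 2.** *Let $\alpha>0$. Let $\mathcal G$ be a class of functions on $\mathbb R^d$ with $1$-Lipschitz gradients which contains, for all $0<\varepsilon\le1$, an $\varepsilon$-net for the uniform distance with at most $\exp(C\varepsilon^{-\alpha})$ elements. Then for generic $H\in\mathcal H(a,b)$ and all $G\in\mathcal G$,*
$$\dim\{s:H(s)=G(s),\ \nabla H(s)=\nabla G(s)\}\le2\alpha .$$

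*Proof.* We apply (B) to the part of this set in $Q=[-R,R]^d$, with $R$ an integer. Distances between points are taken in the maximum norm. Let $H_0$ be interior and $J$ a large integer. Put
$$\rho=2^{-J},\qquad r=J^{d+2}\rho,\qquad M=\lceil\rho^{-2\alpha}\rceil,$$
$$H_\zeta(s)=H_0(s)+J^{-2}\sum_{j=0}^J\ \sum_{v\in2^{-j}\mathbb Z^d\cap Q}\chi(2^j(s-v))\big(4^{-j}\zeta_{jv}+2^{-j}\zeta'_{jv}\cdot(s-v)\big).$$
The vectors $(\zeta_{jv},\zeta'_{jv})$ are independent and uniform on $[0,1]^{d+1}$. The perturbation has $C^2$ norm $O(1/J)$.

Say that $G$ *marks* a node $s\in\rho\mathbb Z^d\cap Q$ if
$$|H_\zeta(s)-G(s)|\le C_1\rho^2,\qquad|\nabla H_\zeta(s)-\nabla G(s)|\le C_1\rho,$$
where $C_1$ is a sufficiently large constant depending on $d$ and $b$.

Fix $G$ and nodes $s_1,\dots,s_M$ at mutual distances at least $r$. Let $\delta_i$ be the minimum of $1$ and the distances from $s_i$ to the earlier nodes. Choose $j$ with $\delta_i/8<2^{-j}\le\delta_i/4$, and a point $v$ of the $j$-th grid nearest to $s_i$. The cutoff of the term $(j,v)$ equals $1$ near $s_i$ and vanishes near the earlier nodes. In particular, the $M$ terms so chosen are distinct.

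Condition on all other terms. The values and gradients of $H_\zeta$ at the nodes are then a block triangular affine function of the chosen variables. The $i$-th diagonal block has determinant $J^{-2d-2}2^{-j(d+2)}$. So all $M$ nodes are marked with probability at most
$$\prod_{i=1}^M CJ^{2d+2}(\rho/\delta_i)^{d+2}.\tag{1}$$
For given $s_1,\dots,s_{i-1}$, summation over the admissible $s_i$ gives
$$\sum_{s_i}(\rho/\delta_i)^{d+2}\le C\rho^2+(i-1)\sum_{n\in\mathbb Z^d,\ |n|\ge r/\rho}|n|^{-d-2}\le Ci\,J^{-2d-4}.$$
Sum (1) over ordered $M$-tuples and divide by $M!$. The probability that $G$ marks $M$ nodes at mutual distances at least $r$ is then at most $(CJ^{-2})^M$.

Take a $\rho^2$-net of $\mathcal G$ with at most $e^{CM}$ elements. For large $J$ there is a $\zeta$ such that, for every element of the net, the marked nodes are covered by fewer than $M$ balls of radius $r$.

Now let $H$ be within $\rho^2$ of $H_\zeta$ in $C^1(Q)$. Let $G\in\mathcal G$, and let $G'$ be an element of the net with $|G-G'|\le\rho^2$. Taylor's formula with step $\rho$ gives $|\nabla G-\nabla G'|\le3\rho$. If $H$ and $G$ have the same value and gradient at $s\in Q$, then $G'$ marks a node nearest to $s$. These points $s$ are therefore covered by $M$ balls of radius $2r$. Finally, $Mr^\sigma\to0$ for every $\sigma>2\alpha$. □

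**THEOREM 2.** *For generic $h\in\mathcal H$ and all $k,\ell\ge1$, every linear $(k,\ell)$-reformulation of $F$ satisfies $\dim E\le2\ell/k$.*

*Proof.* Fix integers $k,\ell,N,p,R$. To each linear system whose coefficients have $C^k$ norm at most $R$, associate the convex function
$$g(y)=\max_{|Z|\le R}\Big[y\cdot x-\xi-R\max_{i,t}f^i(Z,t)_+\Big].$$
A uniform change of $\varepsilon$ in the coefficients changes $g$ uniformly by $O(\varepsilon)$. By (E), these functions have $\varepsilon$-nets with at most $\exp(C\varepsilon^{-\ell/k})$ elements.

Suppose that the Kuhn-Tucker condition holds at $Z^*=(X(y),u)$, with $|Z^*|\le R$ and with multipliers of sum at most $R$. Then, identically in $Z$,
$$y\cdot x-\xi-h(y)=\sum_j\lambda_jf^{i_j}(Z,t_j).$$
So the maximum defining $g(y)$ is attained at $Z^*$, and
$$g(y)=h(y),\qquad\nabla h(y)\in\partial g(y).\tag{2}$$
As there are countably many choices of the fixed integers, it suffices to bound the dimension of the set defined by (2).

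Let $g^\sharp(s)=\min_y\{g(y)+\frac12|s-y|^2\}$ be the Moreau envelope. It has a $1$-Lipschitz gradient, and $g\mapsto g^\sharp$ does not increase uniform distances. If (2) holds, then $g^\sharp$ and $h^\sharp$ have the same value and gradient at $s=y+\nabla h(y)$. The map $y\mapsto s$ is bi-Lipschitz.

The map $h\mapsto h^\sharp=(h^*+\frac12|\cdot|^2)^*$ is a homeomorphism of $\mathcal H$ onto $\mathcal H(\frac13,\frac23)$. Indeed, the formulas $\nabla h^*=(\nabla h)^{-1}$ and $\nabla^2h^*=(\nabla^2h)^{-1}\circ\nabla h^*$ show that conjugation maps $\mathcal H(a,b)$ homeomorphically onto $\mathcal H(1/b,1/a)$. Lemma 2 with $\alpha=\ell/k$ completes the proof. □

## 4. THE ORDINARY AND THE ASYMPTOTIC KUHN-TUCKER CONDITIONS

In this section we show that Theorem 2 is sharp, and that Theorem 1 fails for every finite order of smoothness. Here $h\in\mathcal H$ is arbitrary. Subtracting an affine function from $h$ translates $F$, so we assume $h(0)=0$ and $\nabla h(0)=0$.

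The next lemma combines the passage from factorizations of slacks to extended formulations [12], [6] with the nested cubes of Whitney [11].

**Lemma 3.** *Let $V$ be a finite-dimensional space of real functions on $F$ containing the affine functions. Let $\mathcal S\subset V$ consist of nonnegative functions and be a countable union of bounded sets of upper box dimension less than $\ell/k$. Then $F$ has a linear $(k,\ell)$-reformulation such that*

(a) *$y\in E$ if $S_y$ is a finite sum of members of $\mathcal S$;*

(b) *$y\in E_{\rm as}$ if $S_y$ is a limit of finite sums of members of $\mathcal S$ which vanish at $X(y)$.*

*Proof.* Let $B$ be one of the bounded sets. We first construct a $C^k$ map from $\mathbb R^\ell$ into the closed convex hull of $B$ which takes every value of $B$ on some cube.

Choose $s<s'<\ell/k$ with $s$ above the dimension of $B$. Put $A=8^\ell$, and choose $b$ with $b^{s'-s}>A$. Form a tree whose root is a point of $B$ and whose $j$-th level is a $b^{-j}$-net of $B$ with $O(b^{js})$ points. Each node $v$ of level $j\ge1$ is given a parent $v^-$ at distance $O(b^{-j})$. By König's lemma, every point of $B$ is the limit of a branch.

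For $v$ of level $j$, let $w(v)$ be the sum of $A^{i-j}b^{-is'}$ over $v$ and its descendants, $i$ denoting their levels. This number is finite. It is at least $b^{-js'}$, and at least $A$ times the sum of $w$ over the children of $v$.

Finitely many cubes of total volume $w$ can be placed in a cube of volume $Aw$ so that their concentric doubles lie inside it and do not overlap. To see this, round the doubled sides up to powers of $2$ and pack in decreasing order. We can thus choose cubes $Q_v$ of volume $w(v)$ such that the doubled cubes of the children of $v$ lie in $Q_v$ without overlap.

Let $0\le\chi_v\le1$ be a rescaled cutoff, equal to $1$ on $Q_v$ and supported in the interior of its double. Put
$$\gamma=\text{root}+\sum_v\chi_v\cdot(v-v^-).$$
The terms of level $j$ have disjoint supports and $C^k$ norm $O(b^{-j(1-s'k/\ell)})$. So the series converges in $C^k$. Its partial sums take values on segments $[v^-,v]$, and every limit of a branch is a value of $\gamma$. This is the required map.

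Rescale these countably many maps to disjoint small cubes in $[0,1]^\ell$. Multiply them by disjointly supported cutoffs and by sufficiently small positive constants, and add. We obtain a $C^k$ map $\Gamma:[0,1]^\ell\to V$ whose values are nonnegative functions and include a positive multiple of each member of $\mathcal S$.

Extend $1,x_1,\dots,x_d,\xi$ to a basis of $V$ by functions $u_1,u_2,\dots$. This identifies $V$ with the affine functions of $Z=(X,u)$. Impose $-\Gamma(t)(Z)\le0$ for all $t$, together with the constraints of Lemma 1. Every $X\in F$ has the feasible lift $(X,u(X))$, so this is a reformulation. Statements (a) and (b) follow by taking gradients at the lift of $X(y)$. □

We shall split $S_y$ into pieces, each depending on few digits of $y$. Auxiliary variables attached to successive scales appear in the polyhedral approximation of [3]. Here each variable serves infinitely many scales.

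**A Cantor set of objectives.** Put $C_0=4d+5$. Fix $0<s\le d$ and $0<\beta\le1/(8C_0)$. Let
$$q=1+\beta^2,\qquad c=\lceil2/\beta\rceil,\qquad r_m=2^{-\lfloor q^m\rfloor},\qquad\rho_m=r_{m-1}/m,$$
and fix an integer $K$ with $q^K\ge2$. Note that $q^c\ge1+2\beta$. We put $r_\infty=\rho_\infty=0$.

Levels $m$ start at an integer $m_0$, which is chosen last and sufficiently large. Constants $C$, and those implied by $\lesssim$, may depend on $d,\beta,K$ but not on $m_0$. Constants in $O(\beta)$ depend only on $d$. Congruences are modulo $K$.

Let $Y$ be the compact set of sums
$$y=\sum_{m\ge m_0}e_m,\qquad e_m\in r_m\{0,\dots,n_m-1\}^d,\qquad n_m=\lfloor(\rho_m/r_m)^{s/d}\rfloor .$$
Since $\sum_{m>n}|e_m|\lesssim r_n/n$, the digits $e_m$ are determined by $y$. The partial sum $y_n\in r_n\mathbb Z^d$ takes $r_n^{-s+o(1)}$ values.

Give these values equal mass. A ball of radius $t\in[r_{n+1},r_n]$ meets $O(1)$ pieces of $Y$ of level $n$, and $O((t/r_{n+1})^d)$ pieces of level $n+1$. Its mass is thus at most $t^{s/q-o(1)}$, and at most $t^{d-o(1)}$ if $s=d$. By the mass distribution principle,
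$$\dim Y\ge s/q,\qquad\text{and}\qquad\dim Y=d\ \text{ if }s=d.\tag{3}$$

Round $\nabla h(y_m)$ to a nearest $p_m\in r_{m+1}\mathbb Z^d$, and $h(y_m)$ to a nearest $h_m\in r_{m+1}^2\mathbb Z$, by a fixed rule. At level $m_0-1$ both are zero. Put
$$b_m=p_m-p_{m-1},\qquad g_m=h_m-h_{m-1}-p_{m-1}\cdot e_m .$$
Then $|e_m|,|b_m|\lesssim\rho_m$ and $|g_m|\lesssim\rho_m^2$, and
$$\nabla h(y)=\sum_mb_m,\qquad h(y)=\sum_mg_m+\sum_{i<m}b_i\cdot e_m.\tag{4}$$

The *symbol* $\omega_m=(e_m,b_m,g_m)$ depends only on $y_m$. It lies in $r_{m+1}\mathbb Z^{2d}\times r_{m+1}^2\mathbb Z$, and $\rho_m/r_{m+1}\lesssim r_m^{-2\beta^2}$. So it takes at most $r_m^{-C_0\beta^2}$ values. As $q^K\ge2$, for each residue $\kappa$,
$$\text{the string }(\omega_m)_{m\le n,\ m\equiv\kappa}\text{ takes at most }r_n^{-3C_0\beta^2}\text{ values.}\tag{5}$$

For each $X\in F$ choose a minimizer $z=z(X)$ of $y\mapsto S_y(X)$ on $Y$. For $y\in Y$ write
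$$\sigma=S_z(X),\qquad x^\circ=x-\nabla h(z),\qquad\delta=|y-z| .$$
The function $y\mapsto S_y(X)$ is nonnegative on $\mathbb R^d$ and belongs to $\mathcal H$. A gradient step from $z$, and evaluation at $(y+z)/2$, give
$$|x^\circ|^2\le4\sigma,\qquad\sigma\le S_y(X),\qquad\delta^2\le16S_y(X).\tag{6}$$
If $X=X(y)$, then $z=y$ and $\sigma=0$.

The letter $\Delta$ denotes a value at $y$ minus the value at $z$. Let $j$ be the first level at which the symbols of $y$ and $z$ differ. It is also the first level at which their digits differ. Let $j_\kappa$ be the first level congruent to $\kappa$ at which the symbols differ. These numbers may be infinite.

For a pair of residues $a=(\lambda,\kappa)$ put
$$j_a=\min\{j_\lambda,j_\kappa\},\qquad I(a)=\{\lambda-i,\ \kappa-i:0\le i\le c\}.$$
When $y\ne z$, call $a$ *near* if the residue of $j$ lies in $I(a)$, and *far* otherwise. A far pair has $j_a>j+c$.

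**Definition 2.** A *kernel* is a function $\psi(y,X)$ on $Y\times F$ such that $\{\psi(y,\cdot):y\in Y\}$ is a bounded subset of a finite-dimensional space of functions on $F$. Its *dimension* is the upper box dimension of this subset.

Sums and products of kernels are kernels, and dimension is subadditive under both operations.

**Lemma 4.** *There are $K^2$ kernels $\psi_a$ of dimension $O(\beta)$ with $\sum_a\psi_a(y,X)=S_y(X)$. If $y=z$, then $\psi_a=\sigma/K^2$. If $y\ne z$, then*
$$\psi_a\gtrsim r_j^2\ \text{ for near }a,\qquad\psi_a\ge-Cr_{j_a-1}^2\ \text{ for all }a.\tag{7}$$

*Proof.* Let $e^\kappa$ and $g^\kappa$ be the sums of $e_m$ and $g_m$ over $m\equiv\kappa$. For $a=(\lambda,\kappa)$, with all sums restricted to $i\equiv\lambda$ and $m\equiv\kappa$, put $P_a=\sum_{i<m}b_i\cdot e_m$ and
$$B_a=\Delta P_a-\sum_ib_i(z)\cdot\Delta e^\kappa=\sum_{i<m}\Delta b_i\cdot e_m(y)-\sum_{i\ge m}b_i(z)\cdot\Delta e_m.\tag{8}$$
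Let $T_a=B_a$ if $\lambda\ne\kappa$, and $T_a=B_a+\Delta g^\kappa-x^\circ\cdot\Delta e^\kappa$ if $\lambda=\kappa$. By (4),
$$S_y(X)=\sigma+\Delta h-\nabla h(z)\cdot(y-z)-x^\circ\cdot(y-z)=\sigma+\sum_aT_a.\tag{9}$$

Put $\epsilon=1/(256K^4)$. Let $\mu\le K^2$ be the number of pairs $a$ for which $I(a)$ contains a given residue; it is the same for all residues. Let $R_a=\epsilon\mu|\Delta e^\kappa|^2$ if $\lambda=\kappa$, and $R_a=0$ otherwise. Define
$$\psi_a=\Big(\frac\sigma{K^2}+T_a-R_a\Big)+\epsilon\sum_{\nu\in I(a)}|\Delta e^\nu|^2.\tag{10}$$
These functions sum to $S_y(X)$, and they equal $\sigma/K^2$ when $y=z$.

*Dimension.* The function $\psi_a(y,\cdot)$ is a combination of fixed functions of $X$. The coefficients are $1$, $P_a(y)$, $g^\kappa(y)$, and $e^\nu(y)$, $|e^\nu(y)|^2$ for $\nu\in I(a)$. The symbols of levels $m\le n$ with residues in $I(a)$ determine them to within $Cr_n$. By (5), the dimension is at most $3qC_0\beta^2(2c+2)=O(\beta)$.

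*The bound for all pairs.* By (8), $|B_a|\lesssim\rho_{j_a}^2$. The same bound holds for $|\Delta g^\kappa|$ and $|\Delta e^\kappa|^2$. By (6),
$$|x^\circ\cdot\Delta e^\kappa|\le\sigma/K^2+C\rho_{j_a}^2 .$$
So the bracket in (10) is at least $-C\rho_{j_a}^2$. This proves the second inequality in (7).

*The bound for near pairs.* Let $\kappa^*$ be the residue of $j$, and $a^*=(\kappa^*,\kappa^*)$. We have $|\Delta e_j|\ge r_j$, while the later digits have total size $\lesssim r_j/j$. Hence
$$\delta\ge r_j/2,\qquad\rho_{j+1}\lesssim\delta/j,\qquad|\Delta e_j|,|\Delta b_j|\lesssim\delta,\qquad\delta/2\le|\Delta e^{\kappa^*}|\le2\delta .$$

If $\lambda\ne\kappa$, no term of (8) has $i=m$. Therefore
$$|T_a|\lesssim\delta\rho_{j+1}+\rho_{j+1}^2\lesssim\delta^2/j .$$
If $\lambda=\kappa\ne\kappa^*$, then $j_a>j$, so $\rho_{j_a}\lesssim\delta/j$. Thus for every $a\ne a^*$ the bracket in (10) is at least $-C\delta^2/j$. If such an $a$ is near, the last sum in (10) contributes at least $\epsilon\delta^2/4$. Since $j\ge m_0$ is large, $\psi_a\gtrsim\delta^2$.

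The same estimates and (6) give $|T_a|\lesssim S/j$ for $a\ne a^*$, where $S=S_y(X)$. Also $R_{a^*}\le4\epsilon K^2\delta^2\le S/(4K^2)$. By (9) and $\sigma\le S$,
$$\psi_{a^*}\ge\frac\sigma{K^2}+(S-\sigma)-\frac{CS}j-\frac S{4K^2}\ge\frac S{2K^2}\gtrsim\delta^2 .\qquad\square$$

Only the far pairs can have $\psi_a<0$. We repair them in two different ways, both based on the following encoding.

Label the possible values of $\omega_m$ by distinct integers $\iota_m\in[0,r_m^{-\beta/8}]$, and put
$$\theta_\kappa=\sum_{m\equiv\kappa}r_m^{\beta/2}\iota_m,\qquad\pi_\kappa=\sum_{m\equiv\kappa}r_m^2\iota_m .$$
These sums make sense for all integer sequences in the stated range, and they are uniformly small when $m_0$ is large. Suppose that two sequences first differ at level $m$. Since $q^K\ge2$, that term dominates the later ones. Both differences then have the sign of the difference of the $\iota_m$, and
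$$\tfrac12r_m^{\beta/2}\le|\Delta\theta_\kappa|\lesssim r_m^{3\beta/8},\qquad\tfrac12r_m^2\le|\Delta\pi_\kappa|\lesssim r_m^{2-\beta/8}.\tag{11}$$

**THEOREM 3.** *Let $h\in\mathcal H$ and $k,\ell\ge1$. For every $s_0<\min\{d,2\ell/k\}$, the set $F$ has a linear $(k,\ell)$-reformulation with $\dim E\ge s_0$.*

*Proof.* Choose $s>0$ with $s_0<s<\min\{d,2\ell/k\}$. By (11), $\pi_\kappa$ is a continuous increasing function of $\theta_\kappa$ on a compact subset of $[0,1]$. Extend it linearly across the gaps, and as a constant to the right. Let $\Pi_\kappa$ be a primitive of the extension. It is convex on $[0,1]$. Put
$$W_\kappa(y,X)=\Pi_\kappa(\theta_\kappa(z))-\Pi_\kappa(\theta_\kappa(y))-\pi_\kappa(y)\big(\theta_\kappa(z)-\theta_\kappa(y)\big).$$

Clearly $0\le W_\kappa\le|\Delta\pi_\kappa||\Delta\theta_\kappa|$. If $m=j_\kappa$ is finite, then a gap of level $m$ lies between $\theta_\kappa(y)$ and $\theta_\kappa(z)$. It has length at least $r_m^{\beta/2}/2$, and on it $\Pi_\kappa'$ rises linearly by at least $r_m^2/2$. Therefore
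$$\tfrac18r_{j_\kappa}^{2+\beta/2}\le W_\kappa\lesssim r_{j_\kappa}^{2+\beta/4}.\tag{12}$$

The nonconstant coefficients of $W_\kappa(y,\cdot)$ are $\pi_\kappa(y)$ and $\Pi_\kappa^*(\pi_\kappa(y))$. The conjugate $\Pi_\kappa^*$, taken over $[0,1]$, is $1$-Lipschitz. The point $y_n$ determines all the $\pi_\kappa(y)$ to within $Cr_{n+1}^{2-\beta/8}$. Hence any fixed linear combination of the $W_\kappa$ has dimension at most $s/(2-\beta/8)$.

For $a=(\lambda,\kappa)$ define
$$\varphi_a=\psi_a+\sum_\nu W_\nu-K^2\,\mathbf 1_{\lambda=\kappa}\,W_\kappa .$$
Then $\sum_a\varphi_a(y,\cdot)=S_y$, and each $\varphi_a$ has dimension at most $s/2+O(\beta)$.

We check that $\varphi_a\ge0$. This is clear if $y=z$. If $a$ is near, (7) and (12) give
$$\varphi_a\ge r_j^2/C-Cr_j^{2+\beta/4}\ge0 .$$
If $a$ is far, they give
$$\varphi_a\ge\tfrac18r_j^{2+\beta/2}-Cr_{j+c}^2\ge0,$$
because $r_{j+c}^2\lesssim r_j^{2+4\beta}$.

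Take $\beta$ so small that $s/2+O(\beta)<\ell/k$ and $s/q\ge s_0$. Lemma 3(a) gives a reformulation with $Y\subset E$, and (3) completes the proof. □

The kernels $W_\kappa$ account for the term $s/2$ above. When limits of multiplier combinations are allowed, this cost disappears.

**THEOREM 4.** *Let $h\in\mathcal H$. For every finite $k\ge1$, the set $F$ has a linear $(k,1)$-reformulation with $\dim E_{\rm as}=d$.*

*Proof.* Take $s=d$. For $a=(\lambda,\kappa)$ put
$$A_a=(\Delta\theta_\lambda)^2+(\Delta\theta_\kappa)^2 .$$
By (5) and (11), this kernel has dimension $O(\beta^2/\beta)=O(\beta)$. It satisfies $A_a\ge r_{j_a}^\beta/4$ and vanishes when $j_a=\infty$. For large $m_0$ we also have $A_a\sum_{a'}A_{a'}\le1$. Define
$$v_a=\sum_{a'}A_{a'}(\psi_{a'}-\psi_a),\qquad\varphi_a=\psi_a+A_av_a .$$
By antisymmetry, $\sum_a\varphi_a(y,\cdot)=S_y$.

(i) *The $\varphi_a$ are nonnegative.* This is clear if $y=z$. Otherwise write
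$$\varphi_a=\Big(1-A_a\sum_{a'}A_{a'}\Big)\psi_a+A_a\Psi,\qquad\Psi=\sum_{a'}A_{a'}\psi_{a'} .$$
Near pairs contribute nonnegative terms to $\Psi$, and the pair $a^*$ contributes at least $r_j^{2+\beta}/C$. Far pairs contribute at least $-Cr_{j+c}^2$, and $r_{j+c}^2\lesssim r_j^{2+4\beta}$. Thus $\Psi\gtrsim r_j^{2+\beta}$.

By (7), it follows that $\varphi_a\ge0$ if $a$ is near or if $j_a=\infty$. In the remaining case put $n=j_a-1\ge j+c$. Then
$$A_a\Psi\gtrsim r_{n+1}^\beta\,r_{n-c}^{2+\beta}\gtrsim r_n^{\,\beta q+(2+\beta)/(1+2\beta)} .$$
The exponent is less than $2$, since $q(1+2\beta)<3$. As $\psi_a\ge-Cr_n^2$, we again get $\varphi_a\ge0$.

(ii) *Approximation from above.* The kernel $v_a$ may have large dimension, but it is multiplied by a nonnegative kernel which vanishes at $X(y)$. Let $v^1,\dots,v^L$ span all the functions $v_a(y,\cdot)$. Let $\mathcal D$ be the countable set of rational combinations of $v^1,\dots,v^L$ and $v^0=\sum_{i\ge1}|v^i|$.

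Each $v_a(y,\cdot)$ is a limit of members $v$ of $\mathcal D$ with $v\ge v_a(y,\cdot)$ on $F$. Indeed, approximate its coefficients to within a rational $\varepsilon>0$ and add $\varepsilon v^0$.

Let $\mathcal S$ consist of the nonnegative functions among
$$\psi_a(y,\cdot)+A_a(y,\cdot)\,v,\qquad y\in Y,\ v\in\mathcal D,\tag{13}$$
where $a$ runs over all pairs. These functions lie in one finite-dimensional space. For fixed $a$ and $v$ they form a bounded set of upper box dimension $O(\beta)$, which is less than $1/k$ for small $\beta$.

The function (13) vanishes at $X(y)$. By (i), it is nonnegative whenever $v\ge v_a(y,\cdot)$. So each $\varphi_a(y,\cdot)$ is a limit of members of $\mathcal S$ vanishing at $X(y)$. Lemma 3(b) gives $Y\subset E_{\rm as}$, and $\dim Y=d$ by (3). □

**Corollary 1.** *For generic $h\in\mathcal H$, all entries of the table in Section 1 hold. In particular, for every finite $k\ge1$ there is a linear $(k,1)$-reformulation with $\dim E\le2/k$ and $\dim E_{\rm as}=d$.*

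*Proof.* Combine Theorems 1–4. □

Example 7 of [2] separates the two Kuhn-Tucker conditions at a single objective. Corollary 1 separates them by almost the whole dimension of the family $(P_y)$.

**Remark 2.** The auxiliary variables are essential. Without them, a linear constraint binding at $X(y)$ is a multiple of $S_y$, because $F$ has only one supporting hyperplane there. Hence $E=E_{\rm as}$, and this set has dimension at most $\ell$.

**Remark 3.** The sets $Y$ have Lebesgue measure zero. Theorems 3 and 4 are statements about dimension, and we do not claim that these reformulations certify almost every objective. The number of auxiliary variables used grows as $\beta\to0$.

## 5. AN APPLICATION TO CONSTRAINT QUALIFICATIONS

The constraints in [2] need only be convex and differentiable in the variables. In that class $F$ has a description satisfying Slater's condition, namely $h^*(x)\le\xi$. This possibility disappears when $F$ is replaced by the closed convex cone
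$$\hat F=\{(x,\xi,x_0):x_0\ge0,\ \hat f^0_y\ge0\text{ for all }y\},\qquad\hat f_y^0=h(y)x_0-y\cdot x+\xi .$$
By Lemma 1, $\hat F$ is also given by a linear $C^\infty$ system on $[0,1]$. Every objective $\hat f_y^0$ is minimized at the origin.

**THEOREM 5.** *Let $h$ satisfy the conclusion of Theorem 2. Consider a reformulation of $\hat F$ on $[0,1]^\ell$ in which each $f^i$ is convex and differentiable in $Z$. Suppose that $f^i(Z,\cdot)$ and $\nabla_Zf^i(Z,\cdot)$ are $C^k$ for every $Z$, where $k\ge1$. Then the set of $y$ for which the Kuhn-Tucker condition for $\hat f_y^0$ holds at some feasible point has dimension at most $2\ell/k$.*

*Proof.* Fix a feasible $Z_0$ over the origin. Let $\bar f^i(\cdot,t)\le f^i(\cdot,t)$ be the linearizations at $Z_0$. Set $x_0=1$ in the system $\bar f^i\le0$, and append the constraints of Lemma 1 for $F$. The result is a linear $(k,\ell)$-reformulation of $F$.

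Suppose that the Kuhn-Tucker condition for $\hat f^0_y$ holds at a feasible $Z^*$, with multipliers $\lambda_j>0$. The convex function
$$L=\hat f_y^0+\sum_j\lambda_jf^{i_j}(\cdot,t_j)$$
is minimized at $Z^*$, and $L(Z^*)\ge0\ge L(Z_0)$. So $Z_0$ is also a minimizer, with $L(Z_0)=0$ and $\nabla L(Z_0)=0$. Hence
$$\hat f_y^0+\sum_j\lambda_j\bar f^{i_j}(\cdot,t_j)\equiv0 .$$
At $x_0=1$ this identity shows that $y\in E$ for the linear reformulation. Theorem 2 now applies. □

**Corollary 2.** *Under the hypotheses of Theorem 5, if $\ell<kd/2$, then no constraint qualification which makes the ordinary Kuhn-Tucker condition necessary for all linear objectives holds at any feasible point over the origin. If $f^i$ and $\nabla_Zf^i$ are $C^\infty$ in the index, this is true for every $\ell$.*
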